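# Kidney Exchange with Three-Way Cycles: Compact Formulations Need One Third of n log n Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney exchanges are cleared by integer programming. Glorie, van de Klundert, and Wagelmans showed that integrality need only be imposed on the arcs of the compatibility graph, of which there can be about $n^2$ in a pool of size $n$. We determine how far this number can be reduced when cycles are limited to three or four pairs and chains to length $n^{o(1)}$. We allow any formulation in binary and continuous variables that is exact for all arc weights. A formulation of polynomial size with $(1/3+o(1))\,n\log_2 n$ binary variables always exists. The constant $1/3$ cannot be lowered on complete graphs or dense random graphs, even with $2^{n^{o(1)}}$ inequalities. The lower bound needs no complexity assumption. It follows from a threshold for three-dimensional matching: for fixed $\eta>0$, a polytope inside the convex hull of the matchings on three sets of size $N$ has no small linear description once it contains $N^{(1+\eta)N}$ perfect matchings.

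*Keywords:* kidney exchange; branching; mixed-integer formulations; extension complexity; three-dimensional matching

## 1. Introduction

A kidney exchange lets patients trade willing but incompatible donors. Transplants are arranged in cycles of patient–donor pairs, or in chains that begin with an unspecified donor. The operations in a cycle take place at the same time, so programs limit its length, typically to three or four. Selecting the best disjoint cycles and chains is then NP-hard (Abraham et al. 2007), and it is usually done by integer programming.

Every such method must decide which quantities are required to be integral. Abraham et al. (2007) branch on individual cycles and chains. Glorie et al. (2014, Theorem 1) prove that a solution of the cycle formulation is integral as soon as its total value on every arc is integral. In a pool of size $n$, this leaves at most $n^2$ binary quantities on which to branch, whatever the objective. We ask how few would suffice. We do not use the pricing algorithm of Glorie et al., whose treatment of chains was shown to be incorrect by Plaut et al. (2016).

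Compact formulations for kidney exchange were given by Constantino et al. (2013) and Dickerson et al. (2016). The number of integer variables that a compact formulation must have has been studied for other problems. For matchings on $n$ nodes, Hildebrand et al. (2017) prove a lower bound of $\Omega(\sqrt{n/\log n})$. Cevallos et al. (2018) raise it to $\Omega(n/\log n)$, also for cuts and tours, and Schade et al. (2023) obtain $\Omega(n/\log^2 n)$ for stable sets. These results allow general integer variables. For binary variables, the theorem of Rothvoss (2017) gives $\Omega(n)$ for matchings.

These arguments remove the integer variables and apply a lower bound for linear programs. Such a bound is at most $2^{O(n)}$ for kidney exchange, so this route cannot show that more than linearly many variables are needed. We instead bound the number of exchanges that can share one value of the binary variables. For cycle limit $K\in\{3,4\}$ and chain limit $L$, we obtain the following results. Here $\log$ has base two.

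1. Every pool has a formulation of polynomial size with $\frac13 n\log n+n\log L+O(n)$ binary variables.
2. For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, a formulation of the complete graph with at most $2^{n^\delta}$ inequalities needs $(\frac13-\varepsilon)n\log n$ binary variables. The same holds with high probability for random graphs of fixed density. The two bounds agree when $L=n^{o(1)}$.
3. A three-dimensional assignment problem becomes an ordinary assignment problem when one of its two permutations is fixed. We show that no other restriction with a compact linear description retains more solutions, to first order in the exponent.

Section 2 defines the model. Section 3 gives the formulation, Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2. A Model of Exact Formulations

### 2.1. Problem Definition

**Definition 1.** A *kidney exchange graph* is a loopless digraph $D=(V,A)$ on $n$ nodes. Each node is a pair or an unspecified donor, and unspecified donors have no incoming arcs. A *chain* is a path that starts at an unspecified donor. An *exchange* is a collection of node-disjoint cycles with at most $K$ nodes and chains with at most $L\le n$ nodes. The convex hull of the arc incidence vectors of the exchanges is denoted by $P(D)$.

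**Definition 2.** A *formulation* of $D$ with $m$ inequalities and $k$ binary variables is a polyhedron $Q$, given by $m$ inequalities and any number of equations, such that
$$P(D)=\operatorname{conv}\{\xi:\ (\xi,w,\beta)\in Q\text{ for some real vector }w\text{ and some }\beta\in\{0,1\}^k\}.$$

Thus a formulation gives the correct optimum for every choice of arc weights. It may depend on $D$ in any way and may use any number of continuous variables.

The *extension complexity* $\operatorname{xc}(R)$ of a polytope $R$ is the least number of inequalities in a linear system whose solution set projects onto $R$. Adding equations or projecting does not increase it. Fixing $\beta$ in a formulation gives a polytope $R_\beta\subseteq P(D)$ with $\operatorname{xc}(R_\beta)\le m$. Every exchange is a vertex of $P(D)$, so it lies in some $R_\beta$.

### 2.2. Two Benchmarks

The theorem of Glorie et al. gives a formulation with $k=|A|$. A standard logarithmic encoding (see Vielma and Nemhauser 2011) reduces this to $n\lceil\log n\rceil$. Label the out-arcs of each node by distinct nonzero bit strings, and require the sum of these strings, weighted by the arc values, to be a binary vector. A vertex of a cube is not a proper convex combination of vertices, so the arc values are then integral.

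Encoding alone cannot gain much more. The complete graph on $n$ pairs has at least
$$(\lfloor n/3\rfloor!)^2=n^{(2/3-o(1))n}\tag{1}$$
exchanges made of 3-cycles. If $\beta$ determines the exchange, then $k\ge(\frac23-o(1))n\log n$. To use fewer variables, a formulation must leave part of the decision to the linear program.

## 3. A Formulation with Few Binary Variables

We fix enough of each cycle that completing it is an assignment problem. For three-dimensional assignments this idea is classical (see Burkard et al. 2009). Chains are indexed by position, as in Dickerson et al. (2016).

**Theorem 1.** *Let $K\in\{3,4\}$. Every kidney exchange graph has a formulation with $n^{O(1)}$ variables and constraints, of which at most $\frac13n\log n+n\log L+O(n)$ variables are binary.*

**Proof.** Divide the nodes of each cycle into *anchors* and *free nodes* as follows. A *slot* $(u,v)$ is a request for a free node $w$ with arcs $(u,w)$ and $(w,v)$.

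- A 2-cycle has one anchor $u$ and the slot $(u,u)$.
- A 3-cycle has anchors $u,v$, the fixed arc $(u,v)$, and the slot $(v,u)$.
- A 4-cycle has opposite anchors $u,v$ and the slots $(u,v)$ and $(v,u)$.

A *skeleton* gives each node one of $L+6$ roles: a chain position, unused, free, anchor of a 2-cycle, first anchor of a 3-cycle, first anchor of a 4-cycle, or second anchor. It also lists the partner of each first anchor. There are at most $n/3$ first anchors, so a skeleton can be written with
$$k=n\lceil\log(L+6)\rceil+\lfloor n/3\rfloor\lceil\log n\rceil$$
bits. It is *valid* if the partners give a bijection from first to second anchors, the fixed arcs exist, the cycle limit is respected, and only unspecified donors have position 1.

A Boolean circuit of polynomial size computes from these bits the indicators $\mathrm{slot}_{uv}$, $\mathrm{fix}_{uv}$, $\mathrm{free}_w$, and $\mathrm{pos}_{v,i}$. It outputs zeros if the bits do not describe a valid skeleton. We express the circuit by linear constraints in the usual way (see Yannakakis 1991). A negation is $c=1-c_1$, and a conjunction is $\max\{0,c_1+c_2-1\}\le c\le\min\{c_1,c_2\}$. Binary inputs force every gate to take its correct value, so the gate variables can be continuous.

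Introduce $f_{uwv}\ge0$ whenever $(u,w),(w,v)\in A$, and $q_{uvi}\ge0$ for $(u,v)\in A$ and $1\le i<L$. Require
$$\sum_w f_{uwv}=\mathrm{slot}_{uv},\qquad \sum_{u,v}f_{uwv}=\mathrm{free}_w,$$
$$\sum_u q_{uvi}=\mathrm{pos}_{v,i+1},\qquad\sum_v q_{uvi}\le\mathrm{pos}_{u,i}.$$
Let $\xi_{uv}$ be $\mathrm{fix}_{uv}$ plus the sum of the $f$ and $q$ variables that use the arc $(u,v)$.

For fixed bits, the matrix of this system is the incidence matrix of a bipartite graph, and the right-hand side is integral. Its solution set is therefore empty or an integral polytope. Each integral solution fills the slots with distinct free nodes and links the positions into chains, so it gives an exchange. Conversely, every exchange arises from its own skeleton. □

For $K=2$ no partners are needed, and $n\log L+O(n)$ binary variables suffice.

## 4. A Matching Lower Bound

Let $X,Y,Z$ be disjoint sets of size $N$. We identify a *triple* $(x,y,z)\in X\times Y\times Z$ with the cycle $x\to y\to z\to x$. Let $P_N$ be the convex hull of the arc vectors of all sets of disjoint triples. A *factor* is a set of $N$ disjoint triples.

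Fixing the arcs from $X$ to $Y$ leaves an assignment polytope with $N!$ factors. We show that any substantially larger family of factors contains the solutions of a hard stable set problem. Section 4.1 describes the configuration that we seek. Sections 4.2–4.4 construct a random copy of it, and Section 4.5 shows that some copy has all its solutions in the family.

Throughout, $0<\eta<1$ is fixed, $\theta=\eta/9$, and $N$ is sufficiently large in terms of $\eta$. We write $u\lesssim v$ if $u\le(\ln N)^Cv$ for a constant $C$ depending only on $\eta$, and $u\approx v$ if both $u\lesssim v$ and $v\lesssim u$. The symbol $\Lambda$ denotes such a power of $\ln N$, which we enlarge finitely many times.

### 4.1. Rings

The following construction is in the spirit of the rings used to prove that three-dimensional matching is NP-hard (Garey and Johnson 1979).

**Definition 3.** Let $G$ be a graph without isolated vertices, and let $\ell\ge3$ be odd. For each vertex $v$ of $G$, form a *ring* with nodes $x_i,y_i,z_i$, where $i$ is taken modulo $(\ell+1)\deg(v)$. Position $i$ has an *old* triple $(x_i,y_i,z_i)$ and a *new* triple $(x_i,y_{i-1},z_{i+1})$. The positions divisible by $\ell+1$ are *ports*, one for each edge at $v$. For each edge of $G$, identify the old triples at its two ports, node by node. The resulting set of triples is $H(G,\ell)$.

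For a stable set $I$ of $G$, let $M_I$ consist of the new triples of the rings in $I$ and the old triples that belong to no ring in $I$. Then $M_I$ partitions the nodes of $H=H(G,\ell)$.

**Lemma 1.** *Every partition of the nodes of $H$ into 3-cycles that use only arcs of $H$ equals $M_I$ for some stable set $I$.*

**Proof.** An arc joins positions at distance at most two. Hence an arc between port nodes lies within one port triple. Every other node belongs to only one ring. It follows that each 3-cycle lies within one ring.

In that ring, $x_i$ is adjacent to $y_{i-1},y_i,z_i,z_{i+1}$, and $y_j$ is adjacent in $Z$ only to $z_j$ and $z_{j+2}$. The only 3-cycles are therefore the old and new triples.

Suppose that $i$ is not a port. Besides the old triple at $i$, the nodes $z_i,x_i,y_i$ lie only in the new triples at $i-1,i,i+1$, respectively. A partition thus uses all three of these new triples or none. Consequently, it uses all the new triples of a ring or none. Let $I$ be the set of rings whose new triples it uses. Adjacent rings share nodes, so $I$ is stable. The remaining nodes must be covered by old triples. □

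### 4.2. Sampling from a Large Family

Fix a family $\mathcal F$ of at least $N^{(1+\eta)N}$ factors. Call a set of triples *extendable* if it is contained in a member of $\mathcal F$. Put $B=\lfloor N^{1-\theta/4}\rfloor$.

The next lemma uses the familiar fact that conditioning on some coordinates makes others nearly independent (see, e.g., Raghavendra and Tan 2012). The degree of a node or pair of nodes is the number of triples containing it.

**Lemma 2.** *There are a set $\Gamma$ of $g\ge N^{2+\theta}$ triples, a probability $p\gtrsim B/g$, and numbers $d,a,b$ with the following properties.*

*(i) The random set $\Gamma_p$, which contains each triple of $\Gamma$ independently with probability $p$, is extendable with probability at least $\exp(-O(B^2\ln N/N))$.*

*(ii) For every $(x,y,z)\in\Gamma$, the degrees in $\Gamma$ satisfy $\deg(x)\approx d$, $\deg(x,y)\approx a$, and $\deg(x,z)\approx b$.*

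**Proof.** Choose a uniform member of $\mathcal F$ and list its triples $\tau_1,\dots,\tau_N$ in uniform random order. Write $\operatorname{Ent}$ for entropy in natural units, and let $h_t=\operatorname{Ent}(\tau_{t+1}\mid\tau_1,\dots,\tau_t)$. By exchangeability, $h_t$ is nonincreasing. Moreover, $0\le h_t\le3\ln N$ and
$$\sum_{t<N}h_t=\ln(N!\,|\mathcal F|)\ge(2+\eta)N\ln N-N.$$
For $t_0=\lfloor\eta N/8\rfloor$, the sum is at most $3t_0\ln N+Nh_{t_0}$. Hence $h_{t_0}\ge(2+\eta/2)\ln N$. Telescoping over multiples of $B$ gives a $t\le t_0-B$ with $h_t-h_{t+B}=O(B\ln N/N)$.

Given $\tau_1,\dots,\tau_t$, let $\nu$ be the law of the next $B$ triples and $\lambda$ their common marginal. The relative entropy satisfies
$$\mathbb E\,\mathrm{KL}(\nu\,\|\,\lambda^B)=Bh_t-\sum_{i<B}h_{t+i}=O(B^2\ln N/N).$$
Since $\mathbb E\operatorname{Ent}(\lambda)=h_t$, we have $\operatorname{Ent}(\lambda)\ge(2+\eta/4)\ln N$ with probability at least $\eta/4$. By Markov's inequality, we can fix an outcome for which this holds and the relative entropy is $O(B^2\ln N/N)$. Jensen's inequality then gives
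$$\lambda^B(\operatorname{supp}\nu)\ge\exp(-O(B^2\ln N/N)).\tag{2}$$
Every sequence in $\operatorname{supp}\nu$ forms an extendable set.

Let $\alpha$ be the total mass of the triples with $\lambda(\tau)\le N^{-2-\eta/8}$. Then $\operatorname{Ent}(\lambda)\le\ln2+(2+\eta/8+\alpha)\ln N$, so $\alpha\ge\eta/9$. Discard those with mass below $N^{-4}$ and group the rest by powers of two. One group $\Gamma_0$ has mass $\gtrsim1$. Thus $|\Gamma_0|\gtrsim N^{2+\eta/8}$, and $\lambda(\tau)\gtrsim1/|\Gamma_0|$ on $\Gamma_0$.

Next group the triples of $\Gamma_0$ by their three degrees in $\Gamma_0$. Some group $\Gamma_1$, with degrees in $[d,2d)$, $[a,2a)$, and $[b,2b)$, has $\kappa=|\Gamma_1|/|\Gamma_0|\gtrsim1$. Starting from $\Gamma_1$, repeatedly delete all triples through an $x$, $(x,y)$, or $(x,z)$ whose current degree is below $\kappa d/6$, $\kappa a/6$, or $\kappa b/6$, respectively. At most $|\Gamma_0|/d$, $|\Gamma_0|/a$, and $|\Gamma_0|/b$ objects of these kinds occur in $\Gamma_1$. At most half of $\Gamma_1$ is therefore deleted. The remaining set $\Gamma$ has the required size and satisfies (ii).

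Finally, draw a Poisson number of independent triples from $\lambda$, with mean $B/2$. Distinct triples appear independently, and each triple of $\Gamma$ appears with probability at least some $p\gtrsim B/g$. With probability at least $1/2$ there are at most $B$ draws. Subsets of extendable sets are extendable, so (2) gives (i). □

We record two consequences:
$$d\gtrsim g/N,\qquad ab\lesssim d.\tag{3}$$
For the second, fix a pair $(x,y)$ of positive degree. It extends to $\approx a$ nodes $z$, and each resulting pair $(x,z)$ lies in $\approx b$ triples. These triples are distinct and all contain $x$.

### 4.3. The State Graph

We obtain rings as closed walks in a graph on pairs of nodes. Similar auxiliary graphs are used to find even covers in hypergraphs (Naor and Verstraëte 2008).

**Definition 4.** The *state graph* is a bipartite multigraph whose left and right sides are copies of $Y\times Z$. For each ordered pair $\tau=(x,y,z)$, $\tau'=(x,y',z')$ of triples of $\Gamma$ with the same $x$, possibly equal, it has an edge $(\tau,\tau')$ joining the left state $(y',z)$ to the right state $(y,z')$. A step along this edge from left to right has old triple $\tau$ and new triple $\tau'$. In the reverse direction these roles are exchanged.

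In either direction, a step goes
$$\text{from }\ (y(\mathrm{new}),z(\mathrm{old}))\quad\text{to}\quad(y(\mathrm{old}),z(\mathrm{new})).\tag{4}$$
If the old triples along a closed walk are $(x_i,y_i,z_i)$, then its new triples are $(x_i,y_{i-1},z_{i+1})$, as in a ring. The edge set $E$ satisfies $|E|\approx gd$ and $|E|\le N^5$. By (3),
$$\omega:=80N^2/|E|\lesssim N^{1-\theta}/g.\tag{5}$$

We apply the standard procedure of removing sparse cuts (see Kannan et al. 2004). Isolated states are ignored.

**Lemma 3.** *At most $|E|/10$ edges can be deleted so that the simple random walk on each remaining component $C$ has the following properties.*

*(i) From any state, any given step has probability at most $\omega$. Prescribed values of the old triple, the new triple, $z(\mathrm{new})$, and $y(\mathrm{old})$ have probabilities $\lesssim a\omega$, $\lesssim b\omega$, $\lesssim1/a$, and $\lesssim1/b$, respectively.*

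*(ii) Put $\pi(s)=\deg_C(s)/|E(C)|$ and $T=\lceil(\ln N)^4\rceil$. For states $s,s'$ of $C$ and $t\ge T$ of the appropriate parity, the transition probability $P^t(s,s')$ lies between $(1-1/N)\pi(s')$ and $(1+1/N)\pi(s')$.*

**Proof.** Let $\deg_0$ denote the original degree, and let $\phi=1/(40\log(2|E|))$. The volume of a set of states is the sum of their current degrees. Apply the following rules for as long as possible.

- If a state $s$ has positive degree below $(\deg_0(s)+|E|/N^2)/80$, delete its edges.
- If a subset $U$ of a component has at most half its volume, and fewer than $\phi\operatorname{vol}(U)$ edges leave $U$, delete those edges.

There are $2N^2$ states, so the first rule deletes at most $|E|/20$ edges. For the second rule, charge $\phi$ to each edge end in $U$. Whenever an end is charged, the volume of its component at least halves. The total charge is at most $2|E|\phi\log(2|E|)=|E|/20$.

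Every remaining degree is at least $1/\omega$ and at least $\deg_0(s)/80$. The original steps from a state $(y_0,z_0)$ are the choices of an old triple $(x,y,z_0)$ and a new triple $(x,y_0,z)$ in $\Gamma$. For each old triple that occurs, there are $\approx a$ choices of $z$. For each new triple that occurs, there are $\approx b$ choices of $y$. These counts give (i).

Each component has conductance at least $\phi$. By Cheeger's inequality and bipartiteness, every eigenvalue other than the simple eigenvalues $\pm1$ has absolute value at most $1-\phi^2/2$. The spectral expansion of a reversible chain (see Levin and Peres 2017) bounds $|P^t(s,s')/\pi(s')-1|$ by $|E|(1-\phi^2/2)^t$. This is at most $1/N$ for $t\ge T$. □

From now on, all walks use the remaining edges.

A port requires two steps with the same old triple. Choose an edge $(\tau_0,\tau_1)$ uniformly from the original set $E$. Resample the $Y$-coordinate of $\tau_1$ uniformly, subject to staying in $\Gamma$, and call the result $\tau'$. Resample the $Z$-coordinate of $\tau'$ in the same way to obtain $\tau_2$. We call this outcome a *junction*, with *main edges* $(\tau_0,\tau_1)$ and $(\tau_0,\tau_2)$.

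Each resampling is reversible with respect to the uniform distribution. Given either main edge, the second triple $(x,y,z)$ of the other therefore satisfies, for any $y^*$ and $z^*$,
$$\Pr(y=y^*)\lesssim\frac1b,\qquad\Pr(z=z^*)\lesssim\frac1a,\qquad\Pr(y=y^*,\,z=z^*)\lesssim\frac1{ab}.\tag{6}$$

The edges $(\tau_0,\tau_1),(\tau_0,\tau'),(\tau_0,\tau_2)$ form a walk, and each is uniform on $E$. With probability at least $7/10$, all three survive and hence lie in one component. Let $\mu(C)$ be the probability that they all lie in $C$. Call $C$ *good* if $\mu(C)\ge|E(C)|/(2|E|)$. The good components have total $\mu$-mass at least $1/5$.

Choose a good component $C$ with probability proportional to $\mu(C)$. This probability is at most $5|E(C)|/|E|$.

**Definition 5.** A *cross* in $C$ is obtained by drawing a junction conditioned to lie in $C$ and extending each main edge by independent random walks in both directions. This gives two doubly infinite walks. In each, step 0 traverses the main edge from left to right.

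A *prescription* specifies some of the triples along these walks. It is *admissible* if it specifies only old triples, or if it specifies new triples on one walk and old triples at nonzero positions on the other. The shared triple $\tau_0$ is counted once.

**Lemma 4.** *An admissible prescription of $r\ge1$ triples holds with probability at most $(\Lambda\omega)^r$ given any good component $C$. Averaged over the choice of $C$, it holds with probability at most $(\Lambda/g)(\Lambda\omega)^{r-1}$.*

**Proof.** We treat a single walk first.

*A walk from a fixed state.* Suppose that $r$ old triples are prescribed among steps $1,2,\dots$. By (4), the old triple at $j+1$ determines $z(\mathrm{new})$ at $j$. Given the past, Lemma 3 bounds the probability that step $j$ is consistent with the prescription as follows:

- by $\omega$ if both $j$ and $j+1$ are prescribed, since the step is then determined;
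- by $\lesssim a\omega$ if only $j$ is prescribed;
- by $\lesssim1/a$ if only $j+1$ is prescribed.

The factors $a$ and $1/a$ cancel for each run of prescribed positions, unless the run starts at position 1. The probability is thus at most $(\Lambda\omega)^r$ if position 1 is not prescribed. Otherwise it is at most $a(\Lambda\omega)^r$, and it is zero unless the starting state has one particular $Z$-coordinate. The same statements hold for new triples, with $b$ and $Y$ in place of $a$ and $Z$.

*A stationary walk.* Now let step 0 of a doubly infinite walk be uniform on $E(C)$. By reversibility, every step is uniform on $E(C)$, with direction determined by parity, and the walk is Markov in the forward direction. Starting one step before the first prescribed position gives the bound $(\Lambda\omega)^r$.

When $C$ is also random, any given edge occurs at a given position with probability at most $5/|E|$. Let $j$ be the first prescribed position, and suppose that old triples are prescribed. If $j+1$ is not prescribed, then $\lesssim d$ edges are possible at $j$, and the later steps contribute $(\Lambda\omega)^{r-1}$. If $j+1$ is prescribed, then $\lesssim b$ edges are possible, and the later steps contribute $a(\Lambda\omega)^{r-1}$. By (3) and $|E|\approx gd$, both cases give $(\Lambda/g)(\Lambda\omega)^{r-1}$. The argument for new triples is symmetric.

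*A cross.* Call the walk with prescribed new triples the first walk. If there is none, choose any walk with a prescribed triple, and assign $\tau_0$ to it. The second walk then has only old triples prescribed, at nonzero positions.

Since $C$ is good, the law of the conditioned junction is at most twice the following measure: choose the first main edge uniformly in $C$, generate the rest by resampling, and retain only junctions in $C$. The stationary bounds thus apply to the first walk.

Condition on that walk. The forward half of the second walk incurs an extra factor $a$ only when a particular $Z$-coordinate is required of its central new triple. Reversal exchanges old and new. The backward half therefore incurs an extra factor $b$ only when a particular $Y$-coordinate is required of the same triple. By (6), these factors cancel, separately or together. Each prescribed triple of the second walk contributes at most $\Lambda\omega$ after enlarging $\Lambda$. □

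### 4.4. A Random Copy of the Rings

Set $r_0=1+\lceil12/\theta\rceil$ and $\ell=2r_0T+1$. Let $H=H(G,\ell)$ have $|H|\le N^{\theta/10}$ triples. We construct a random map $\varphi$ from the nodes of $H$ to $X\cup Y\cup Z$.

Choose $C$ as above. For each edge of $G$, independently draw a junction conditioned to lie in $C$. Use its two main edges, from left to right, as the steps at the two corresponding ports.

A *segment* consists of the $\ell$ positions between consecutive ports of a ring. Fill each segment independently with a random walk of $\ell$ steps that starts where the earlier port step ends, conditioned to end where the later port step starts. This is possible by Lemma 3(ii), because $\ell$ is odd.

Define $\varphi$ by the old triples of these steps. By (4), it maps every triple of $H$ into $\Gamma$. We do not yet claim that it is injective.

**Lemma 5.** *Let $e_1,\dots,e_r$ be distinct triples of some $M_I$, where $r\ge1$. For any $\sigma_1,\dots,\sigma_r\in\Gamma$,*
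$$\Pr\bigl(\varphi(e_j)=\sigma_j\text{ for all }j\bigr)\le\frac\Lambda g\left(\frac{\Lambda N^{1-\theta/2}}g\right)^{r-1}.$$

**Proof.** Condition on $C$ and the junctions. Consider a segment from state $s$ to state $s'$.

If it has at least $r_0$ prescribed positions, remove the conditioning on its endpoint. This costs a factor at most $1/P^\ell(s,s')\le2|E|\le N^6$. Its prescriptions now concern an unconditioned walk from $s$. There are at most $(r-1)/(r_0-1)$ such segments, so their total cost is at most $N^{\theta(r-1)/2}$.

Otherwise, the segment contains $t\ge T$ consecutive unprescribed steps. Let $\gamma_1$ be the part before them, ending at $s_1$, and let $\gamma_2$ be the part after them, starting at $s_2$. Write $P(\gamma)$ for the product of the step probabilities of $\gamma$. The conditional probability of these two parts is
$$\frac{P(\gamma_1)P^t(s_1,s_2)P(\gamma_2)}{P^\ell(s,s')}\le\left(1+\frac3N\right)P(\gamma_1)P(\gamma_2^{-1}).$$
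Here we used Lemma 3(ii) and the identity $\pi(s_2)P(\gamma_2)=\pi(s')P(\gamma_2^{-1})$. We may thus replace the segment by independent walks forward from $s$ and backward from $s'$. There are at most $N$ segments, so these replacements cost at most $e^3$ in total.

The prescriptions now concern crosses that are independent given $C$. Each is admissible, because all the $e_j$ lie in one $M_I$. Apply the conditional bound of Lemma 4 to all crosses with prescriptions except one, and the averaged bound to that one. Together with (5), this proves the claim. □

### 4.5. The Threshold

We use two published results.

*Janson's inequality* (Janson et al. 2000, Theorem 2.14). Let $W_1,\dots,W_q$ be nonempty subsets of $\Gamma$, with repetitions allowed. The probability that $\Gamma_p$ contains none of them is at most
$$\exp\left(-\frac{\bigl(\sum_ip^{|W_i|}\bigr)^2}{2\sum_{i,j:\,W_i\cap W_j\ne\emptyset}p^{|W_i\cup W_j|}}\right).$$
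We apply it to a well-spread distribution of sets, as do Alweiss et al. (2021).

*Stable set polytopes* (Fiorini et al. 2015). For every $h$ there is a graph $G$ on $h$ vertices whose stable set polytope has extension complexity $2^{\Omega(\sqrt h)}$. We may assume that $G$ has no isolated vertices, since adding a vertex adjacent to all others retains the original polytope as a face.

**Theorem 2.** *Let $0<\eta<1$ and let $N$ be sufficiently large. Every polytope $R\subseteq P_N$ that contains at least $N^{(1+\eta)N}$ factors satisfies*
$$\operatorname{xc}(R)\ge2^{N^{\eta/400}}.$$

**Proof.** Let $\mathcal F$ be the family of factors in $R$. Take $G$ as above with $h=\lfloor N^{\theta/21}\rfloor$. Then $|H|\le2h^2(\ell+1)\le N^{\theta/10}$, so Section 4.4 applies.

Call $\varphi$ *proper* if distinct triples that lie in a common $M_I$ always have distinct images. By Lemma 5 with $r=2$, it fails to be proper with probability at most $|H|^2\Lambda^2N/g=o(1)$.

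We claim that some proper $\varphi$ makes every $\varphi(M_I)$ extendable. Suppose not. Condition on $\varphi$ being proper, and for each outcome choose a nonextendable set $W=\varphi(M_I)$. All values of $W$ have the same size, which is at most $|H|$. For any set $S$ of $r\ge1$ triples, summing Lemma 5 over their possible preimages gives
$$\Pr(S\subseteq W)\le2|H|^r\,\frac\Lambda g\left(\frac{\Lambda N^{1-\theta/2}}g\right)^{r-1}.$$
Let $W'$ be an independent copy of $W$. Summing over the nonempty subsets of $W'$, we obtain
$$\Delta:=\mathbb E\left[p^{-|W\cap W'|}\mathbf 1_{W\cap W'\ne\emptyset}\right]\le\frac{2\Lambda|H|^2}{pg}\sum_{r\ge1}\left(\frac{\Lambda|H|^2N^{1-\theta/2}}{pg}\right)^{r-1}.$$
Since $pg\gtrsim B$, the ratio of this series is $\lesssim N^{\theta/5-\theta/4}$, which tends to zero. Hence $\Delta\lesssim N^{\theta/5}/B$.

The probabilities of the values of $W$ are rational. List these values with proportional multiplicities. Janson's inequality shows that $\Gamma_p$ contains none of them with probability at most $\exp(-1/(2\Delta))$. An extendable set contains none of them, so Lemma 2(i) yields
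$$BN^{-\theta/5}\lesssim1/\Delta\lesssim B^2/N\le BN^{-\theta/4}.$$
This is false for large $N$, which proves the claim.

Fix such a map $\varphi$. The images of the triples of $M_\emptyset$ are distinct and belong to one factor, so they are disjoint. As $M_\emptyset$ covers all nodes of $H$, the map $\varphi$ is injective. Identify $H$ with its image, and write $V(H)$ and $A(H)$ for its nodes and arcs.

The inequality $\sum_{e\in A(H)}\xi_e\le|V(H)|$ is valid for $P_N$. A set of disjoint triples attains equality exactly when it partitions $V(H)$ into 3-cycles using arcs of $H$. By Lemma 1, this partition is some $M_I$.

Intersect $R$ with the face defined by equality. For each ring, retain only the coordinate of its arc $(x_2,y_1)$. This projection sends each vertex of the face to the incidence vector of the corresponding stable set $I$. By the claim, every stable set is obtained from a factor in $R$. The image is therefore exactly the stable set polytope of $G$. Thus $\operatorname{xc}(R)\ge2^{\Omega(N^{\theta/42})}$, and $\theta/42=\eta/378$. □

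We now return to arbitrary pools. Let $t(D)$ be the number of exchanges of $D$ that consist only of 3-cycles.

**Theorem 3.** *Let $K\in\{3,4\}$ and $0<\varepsilon<1$. For all sufficiently large $n$, every $L$, and every kidney exchange graph $D$ on $n$ nodes, a formulation of $D$ with at most $2^{n^{\varepsilon/500}}$ inequalities has*
$$k\ge\log t(D)-\left(\tfrac13+\varepsilon\right)n\log n$$
*binary variables.*

**Proof.** Otherwise, some $R_\beta$ contains more than $n^{(1/3+\varepsilon)n}$ exchanges made of 3-cycles. For each such exchange, let $X$ contain the lowest-numbered node of each cycle, $Y$ their successors, and $Z$ the remaining matched nodes.

There are at most $4^n$ choices of $(X,Y,Z)$. One choice, with sets of size $N\le n/3$, therefore accounts for at least $n^{(1+\varepsilon)n/3}\ge N^{(1+\varepsilon)N}$ factors. There are at most $n^{2N}$ factors in all, so $N\ge n/6$.

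Intersect $R_\beta$ with the equations that set to zero every arc not directed from $X$ to $Y$, from $Y$ to $Z$, or from $Z$ to $X$. The remaining arcs meet no unspecified donor, and all their cycles have length divisible by three. Since $K\le4$, the intersection lies in $P_N$, with zero coordinates for arcs absent from $D$. Theorem 2 gives
$$\operatorname{xc}(R_\beta)\ge2^{(n/6)^{\varepsilon/400}}>2^{n^{\varepsilon/500}},$$
a contradiction. □

**Corollary 1.** *Let $K\in\{3,4\}$ and $L=n^{o(1)}$. For the complete graph on $n$ pairs, $(\frac13+o(1))n\log n$ binary variables suffice in a formulation of polynomial size, and $(\frac13-o(1))n\log n$ are necessary in any formulation with $2^{n^{o(1)}}$ inequalities. The same holds with probability tending to one if each arc is present independently with a fixed probability $\rho>0$.*

**Proof.** The upper bound is Theorem 1. For the complete graph, the lower bound follows from (1) and Theorem 3.

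In the random graph, a fixed set of $u\ge n/\log n$ nodes spans $\Omega(u^3)$ directed 3-cycles, except with probability $\exp(-\Omega(u^2))$. This follows from the bounded differences inequality, since each arc affects at most $u$ of these cycles. By a union bound, it holds for all such sets with probability tending to one.

We can then choose $j=\lfloor(n-n/\log n)/3\rfloor$ disjoint 3-cycles in succession, with $\Omega((n/\log n)^3)$ options each time. Dividing by $j!$ gives $t(D)\ge n^{(2/3-o(1))n}$, and Theorem 3 applies. □

## 5. Conclusions

For cycle limits three and four and chain limit $n^{o(1)}$, the roughly $n^2$ binary quantities of arc branching can be reduced to $(\frac13+o(1))n\log n$. In the worst case, no compact formulation can use fewer. The leading term comes from the three-way cycles: pairwise exchanges and chains need only $n\log L+O(n)$ binary variables.

The result concerns formulations that are exact for all arc weights. It does not bound the search tree for one particular objective, and the formulation of Section 3 is not designed to have a strong linear relaxation. We have not determined the constant for $K\ge5$ or for chain limits of polynomial size. It also remains open whether general integer variables permit a constant smaller than $1/3$.

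## References

Abraham D, Blum A, Sandholm T (2007) Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. *Proc. 8th ACM Conf. Electronic Commerce.*

Alweiss R, Lovett S, Wu K, Zhang J (2021) Improved bounds for the sunflower lemma. *Ann. Math.* 194(3).

Burkard R, Dell'Amico M, Martello S (2009) *Assignment Problems* (SIAM, Philadelphia).

Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *Proc. ACM-SIAM Sympos. Discrete Algorithms.* arXiv:1712.02176.

Constantino M, Klimentova X, Viana A, Rais A (2013) New insights on integer-programming models for the kidney exchange problem. *Eur. J. Oper. Res.* 231(1):57–68.

Dickerson JP, Manlove DF, Plaut B, Sandholm T, Trimble J (2016) Position-indexed formulations for kidney exchange. *Proc. ACM Conf. Economics and Computation.* arXiv:1606.01623.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2).

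Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman, San Francisco).

Glorie KM, van de Klundert JJ, Wagelmans APM (2014) Kidney exchange with long chains: An efficient pricing algorithm for clearing barter exchanges with branch-and-price. *Manufacturing Service Oper. Management* 16(4):498–512.

Hildebrand R, Weismantel R, Zenklusen R (2017) Extension complexity lower bounds for mixed-integer extended formulations. *Proc. ACM-SIAM Sympos. Discrete Algorithms.* arXiv:1611.00707.

Janson S, Łuczak T, Ruciński A (2000) *Random Graphs* (Wiley, New York).

Kannan R, Vempala S, Vetta A (2004) On clusterings: Good, bad and spectral. *J. ACM* 51(3).

Levin DA, Peres Y (2017) *Markov Chains and Mixing Times*, 2nd ed. (AMS, Providence, RI).

Naor A, Verstraëte J (2008) Parity check matrices and product representations of squares. *Combinatorica* 28(2).

Plaut B, Dickerson JP, Sandholm T (2016) Hardness of the pricing problem for chains in barter exchanges. arXiv:1606.00117.

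Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. ACM-SIAM Sympos. Discrete Algorithms.*

Rothvoss T (2017) The matching polytope has exponential extension complexity. *J. ACM* 64(6).

Schade J, Sinha M, Weltge S (2023) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711.

Vielma JP, Nemhauser GL (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Programming* 128.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3).
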